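# A UNIVERSAL RISK FLOOR FOR PLUG-IN MODEL AVERAGING OF A SCALAR FOCUS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitra, Lian, Mitra, Liang and Xie (2018) average an unrestricted set of candidate models, with weights that minimize a plug-in estimate of mean squared error. We determine, to three decimals, the most that this rule can gain for a scalar focus. Suppose the candidate estimators are jointly normal with known covariance and include an unbiased full-model estimator. Whatever the number of candidates, their biases and their correlations, the risk of the average is at least 0.466 times that of the full model. Two models already give 0.46704, and a regression with two covariates gives less than 0.4668. If the full model is itself biased, a floor of 0.463 holds for the variance. For a fixed list of asymptotically normal candidates, biases of larger order than $n^{-1/2}$ raise the floor on the limiting risk to 0.733 if they share a sign, and to 1 if both signs occur. In regular likelihood models where the wrong candidates are biased for the focus, one wrong candidate therefore confines the rule to 26.7% of the oracle's gain over the full model.

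KEYWORDS: Bias variance trade-off; Lower bound; Model averaging; Oracle estimator; Plug-in weights.

## 1 Introduction

A small model estimates a quantity of interest with low variance and possibly large bias, and a large model does the reverse. Model averaging looks for a better compromise than either. A natural way to find one is to estimate the mean squared error (MSE) of every weighted average and minimize the estimate. Rules of this kind were developed by Hjort and Claeskens (2003), Liu (2015) and Charkhi, Claeskens and Hansen (2016) under local misspecification, where all biases are of order $n^{-1/2}$.

Mitra et al. (2018) removed the local assumption. They allow candidates with arbitrary biases, and they estimate each bias by the difference from the full-model estimate. Their simulations suggest that the average can perform nearly as well as the oracle that knows the true model, and they leave open whether this holds more generally. One might expect that a longer or better list of candidates would bring the rule closer to the oracle.

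We show that there is a barrier which no list can cross. In the normal model, the rule removes at most 53.4% of the full-model variance, even at the most favourable parameter value. Two models can already remove almost 53.3%. In large samples, candidates outside the local framework lower this ceiling: each sign that occurs among their biases takes away half of it.

The proof follows the correction that averaging applies to the full-model estimate as the error of that estimate varies. The correction never exceeds half a standard error, which alone gives a floor of 0.419. The main step is a differential inequality showing that the correction cannot stay near its maximum. It reduces a problem with arbitrarily many candidates to a control problem with one state variable.

The closest earlier work concerns two estimators. In that case the rule is the shrinkage estimator of Thompson (1968); see also Magnus (2002). Oberst et al. (2022) use its closed form to bound its worst-case risk. For longer lists the weights solve a quadratic program, and we know of no earlier lower bound on the resulting risk that is uniform over lists. The optimality theory for Mallows weights (Hansen, 2007; Xu and Zhang, 2024) and the minimax lower bounds of Peng (2025) concern the whole mean vector. Our bound concerns a scalar focus and holds at every parameter value.

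Section 2 gives the framework and the main results. Section 3 treats linear and logistic regression. Section 4 gives nearly extremal examples and revisits a simulation design of Mitra et al. Section 5 discusses the scope of the results. The main proofs are in the Appendices.

## 2 General Framework

### 2.1 Notation and Set-up

Let $T=(T_0,\dots,T_M)^\top$ be estimators of a scalar $\mu$, where $T_0$ comes from the full model. Assume first that
$$T\sim\mathcal N(\mu\mathbf 1+b,\Sigma),$$
with unknown bias vector $b$ and known, possibly singular, covariance $\Sigma$. The plug-in average is $\hat\mu=\hat w^\top T$, where $\hat w$ minimizes
$$\widehat Q(w)=(w^\top T-T_0)^2+w^\top\Sigma w \tag{2.1}$$
subject to $w_k\ge0$ and $\sum_kw_k=1$. All minimizers give the same $\hat\mu$, by strict convexity in $(w^\top T,\Sigma^{1/2}w)$. Hence $\hat\mu$ is continuous in $(T,\Sigma)$.

Define
$$\sigma^2=\Sigma_{00},\qquad \tau^2=\min\{w^\top\Sigma w:\ w\in\mathbb R^{M+1},\ \mathbf 1^\top w=1\},\qquad \omega^2=\sigma^2-\tau^2 .$$
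Thus $\tau^2$ is the variance of the noise that all candidates share. We write $Z$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its upper tail.

### 2.2 Main Results

**Theorem 1.** *Let $M$, $b$ and $\Sigma$ be arbitrary.*

*(a) If $b_0=0$, then*
$$\mathbb E(\hat\mu-\mu)^2\ \ge\ \tau^2+0.466\,\omega^2\ \ge\ 0.466\,\sigma^2 .$$

*(b) For any $b_0$, $\operatorname{var}(\hat\mu)\ge\tau^2+0.463\,\omega^2$.*

*(c) Neither constant can be replaced by $0.4668$, even when the candidates are the four submodels of a linear regression with two covariates.*

Part (b) covers the case in which every candidate is wrong.

For large samples, fix a finite list of estimators $\hat\mu_{n0},\dots,\hat\mu_{nM}$. Let $\hat\mu_n$ be their plug-in average, computed with a positive semidefinite matrix $\widehat\Sigma_n/n$ in place of $\Sigma$. The true parameter may be fixed or may vary with $n$. We assume:

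**(A)** There are constants $b_{nk}$, with $b_{n0}=0$, such that
$$\sqrt n(\hat\mu_{nk}-\mu-b_{nk})_{k=0}^M\xrightarrow{D}\mathcal N(0,\Sigma),\qquad \widehat\Sigma_n\xrightarrow{P}\Sigma,\qquad \sqrt n\,b_{nk}\to b_k\in[-\infty,\infty].$$

Let $\mathcal F=\{k:|b_k|<\infty\}$. Let $s\in\{0,1,2\}$ count how many of the two values $+\infty$ and $-\infty$ occur among the $b_k$.

**Theorem 2.** *Assume (A), and compute $\tau^2$ and $\omega^2$ from the candidates in $\mathcal F$ only. Then $\sqrt n(\hat\mu_n-\mu)$ converges in distribution to a variable $W$ with*
$$\mathbb EW^2\ \ge\ \tau^2+C_s\,\omega^2,\qquad C_0=0.466,\quad C_1=0.733,\quad C_2=1 .$$
*If $s=2$, then $W\sim\mathcal N(0,\sigma^2)$. None of the three constants can be increased by $0.001$.*

A candidate with a very large bias receives a vanishing weight, but it still affects the estimate. A tiny weight on it can cancel the estimated bias of the other candidates at no cost in estimated variance. When this happens, the average coincides with the full-model estimate to first order.

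### 2.3 Connection to the Development of Mitra et al. (2018)

Criterion (2.1) is the one that Mitra et al. use for regression models. Condition (A) is the joint form of the normal limit in their Theorem 1, together with consistent covariance estimation and convergence of the scaled biases. With estimated weights, the centring term $\sqrt n\sum_k\hat w_kb_{nk}$ in their theorem becomes random. Theorem 2 accounts for its contribution to the risk, and so answers their question about the oracle.

**Corollary 1.** *Assume (A) at a fixed true parameter, and suppose that $\mathcal F$ consists exactly of the candidates that contain the true model. Suppose their maximum likelihood estimators, and that of the true model, have the usual linear expansions in the score. Let $\sigma_{\rm or}^2$ be the asymptotic variance of the true-model estimator. Then*
$$\sigma^2-\mathbb EW^2\ \le\ 0.267\,(2-s)\,(\sigma^2-\sigma^2_{\rm or}).$$
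*If the list contains a wrong model, then $s\ge1$.*

The true model need not be on the list. Under these conditions the rule can match the oracle only when the full model already does.

## 3 Limits of Averaging in Regression Models

### 3.1 Linear Regression

Let $y\sim\mathcal N(X\beta,\sigma_\varepsilon^2I_n)$, where $X$ has full column rank and fewer than $n$ columns, and let $\mu=x^{*\top}\beta$. Each candidate contains a fixed set of protected columns and some of $q$ optional columns. The full model is a candidate.

Mitra et al. estimate $\sigma_\varepsilon^2$ in (2.1) by the full-model residual sum of squares divided by $n$. The next bound applies to this feasible estimator in finite samples.

**Corollary 2.** *Let $\sigma^2$ and $\sigma_{\rm nar}^2$ be the variances of the least squares estimators of $\mu$ from all columns and from the protected columns. For every design, focus, list and $\beta$,*
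$$\mathbb E(\hat\mu-\mu)^2\ \ge\ \sigma^2-0.534\,\{1+(2n)^{-1/2}\}\,(\sigma^2-\sigma_{\rm nar}^2).$$

For prediction at a random point, the limiting gain can be far smaller. In the notation of Corollary 1, define the share of the oracle's gain by
$$G=\frac{\mathbb E_{x^*}(\sigma^2-\mathbb EW^2)}{\mathbb E_{x^*}(\sigma^2-\sigma_{\rm or}^2)} .$$

**Corollary 3.** *Suppose $X^\top X/n\to I$ and $\beta$ is fixed, with exactly $m$ nonzero optional coefficients, $1\le m<q$. Let the optional coordinates of $x^*$ be independent standard normal variables.*

*(a) If all $2^q$ submodels are candidates, then $G\le0.267\cdot2^{1-m}$.*

*(b) If the candidates are $q+1$ nested models and the nonzero optional coefficients have equal magnitude, then $G\le0.267\cdot2\binom{2m}{m}4^{-m}$.*

*If $m=q-1$, with the null covariate entering last in (b), both bounds become equalities when $0.267$ is replaced by $0.26648\ldots$.*

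In these equality cases the share decays like $m^{-1/2}$ for the nested list, but exponentially for the list of all submodels.

### 3.2 Logistic Regression

Here the focus is the success probability at $x^*$. Mitra et al. estimate the bias of model $k$ by solving $X_k^\top(\hat p_{\rm full}-p_k)=0$. The full-model score equations give $X_k^\top\hat p_{\rm full}=X_k^\top y$, so the solution is the maximum likelihood fit of model $k$. Their criterion is therefore (2.1) with a sandwich covariance estimate, and Theorem 2 applies whenever (A) holds.

If a wrong candidate has limiting coefficient vector $\beta_k^*$, padded with zeros, it is biased for the focus unless $x^{*\top}(\beta_k^*-\beta)=0$. The condition on $\mathcal F$ in Corollary 1 then holds for all $x^*$ outside finitely many hyperplanes.

## 4 Examples

### 4.1 Lists That Nearly Attain the Floor

Put
$$g(z)=\frac{z}{1+z^2},\qquad J(f)=\int_0^\infty\{2zf(z)-f(z)^2\}\varphi(z)\,dz .$$
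Appendix A.1 shows that $J(g)=0.26648\ldots$.

**Two models.** Let $T_0$ and $T_1$ be unbiased, with $\operatorname{cov}(T_0,T_1)=\operatorname{var}(T_1)=\tau^2<\sigma^2$. This is the case for two correct nested linear models. With $Z=(T_0-T_1)/\omega$, minimizing (2.1) gives Thompson's estimator $\hat\mu=T_0-\omega g(Z)$. Its risk is
$$\tau^2+\{1-2J(g)\}\omega^2\approx\tau^2+0.46704\,\omega^2 .$$

**Three models.** Add a candidate with a fixed positive bias. By Appendix A.5, the correction $g(Z)$ becomes $\min\{g(Z),0\}$ in the limit. The coefficient of $\omega^2$ is then $1-J(g)\approx0.73352$.

**Four models.** Take two observations with known unit variance, and design columns $(\epsilon,1)^\top$ and $(\epsilon,-1)^\top$. Let $x^*=(\epsilon,\epsilon)^\top$ and $\beta=\frac{a}{2\epsilon}(1,-1)^\top$, so that $\mu=0$. The four submodels give the estimates
$$y_1,\qquad \frac{\epsilon(\epsilon y_1+y_2)}{1+\epsilon^2},\qquad\frac{\epsilon(\epsilon y_1-y_2)}{1+\epsilon^2},\qquad0 .$$
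Here $\sigma=1$ and $\tau=0$. As $\epsilon\to0$, the estimates tend to $Z,a,-a,0$.

In the limit, the smallest value of (2.1) with weight $\gamma$ on the full model is $(1-\gamma)^2(|Z|-a)_+^2+\gamma^2$. Hence
$$\hat\mu\to Z-\operatorname{sign}(Z)\,g_a(|Z|),\qquad g_a(z)=g((z-a)_+).$$
Since $|\hat\mu-y_1|\le1$, the risk tends to $1-2J(g_a)$. Appendix A.4 shows that this is below $0.4668$ when $a=0.02$. So two models are nearly, but not exactly, extremal.

### 4.2 A Simulation Design Revisited

The first simulation study of Mitra et al. has an intercept, nine independent standard normal covariates and unit error variance. The optional coefficients are $(\beta_5,\dots,\beta_9)=(0,0.6,0,0.1,0)$. Both of their lists contain the full model and some wrong models.

For almost every $x^*$, Corollary 1 gives
$$\mathbb EW^2\ge\sigma_{\rm or}^2+0.733\,(x_5^{*2}+x_7^{*2}+x_9^{*2}).$$
Averaged over their distribution of $x^*$, the limiting scaled risk is 7 for the oracle and 10 for the full model. For the plug-in average it is at least 9.19.

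## 5 Discussion

The best constant in Theorem 1(a) lies between 0.466 and 0.4668. We have not identified it exactly. The enclosure is enough to show that passing from two candidates to any number improves the best-case relative risk by less than 0.0011. A longer list can still change the parameter values at which a gain occurs.

The floor belongs to criterion (2.1) with a scalar focus. We make no such claim for vector foci, for bias-corrected risk estimates or for information-criterion weights. Going below the floor requires a different weighting rule.

## Appendices

### A.1. Three Integrals

All decimals below come from elementary arithmetic and tabulated values of $\varphi$, $\bar\Phi$ and the exponential integral $E_1$.

Let $\nu=\mathbb E(1+Z^2)^{-1}=\bar\Phi(1)/\varphi(1)=0.6556795\ldots$. Stein's identity $\mathbb Eg'(Z)=\mathbb EZg(Z)$ gives $\mathbb E(1+Z^2)^{-2}=1/2$. Partial fractions then give
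$$J(g)=\tfrac54-\tfrac32\nu\in(0.266480,\,0.266481),\qquad 2\int_0^\infty g'\varphi=1-\nu>0.344. \tag{A.1}$$

Let $I_j=\int_0^\infty(1+u)^{-j}e^{-u/2}du$. Then $jI_{j+1}=1-I_j/2$ and $I_1=e^{1/2}E_1(1/2)=0.9229106\ldots$. Substituting $u=y^2$,
$$\eta:=-2\int_0^\infty\{y-g(y)\}g'(y)\varphi(y)\,dy=\varphi(0)(I_1-3I_2+2I_3)=\varphi(0)\frac{11I_1-10}{4}=0.01516\ldots \tag{A.2}$$

### A.2. Reduction to One State Variable

Assume $b_0=0$. Write $T_k=\mu+b_k+\langle u_k,\xi\rangle$, with $\xi$ a standard normal vector. Let $u_*$ be the point of the affine hull of the $u_k$ nearest the origin. Then $|u_*|=\tau$, each $u_k-u_*$ is orthogonal to $u_*$, and $|u_0-u_*|=\omega$.

If $\omega=0$, the full model minimizes both terms of (2.1), so $\hat\mu=T_0$ and the bounds are trivial. Otherwise put $e=(u_0-u_*)/\omega$ and write $(u_k-u_*)/\omega=\gamma_ke+v_k$ with $v_k\perp e$. Set
$$U=\langle u_*,\xi\rangle,\qquad Z=\langle e,\xi\rangle,\qquad c_k=b_k/\omega+\langle v_k,\xi\rangle .$$
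Then $U$, $Z$ and the vector $(c_k)$ are independent, and $T_k=\mu+U+\omega(\gamma_kZ+c_k)$.

Condition on $(c_k)$. The convex hull $K$ of the points $(\gamma_k,c_k,v_k)$ contains $(1,0,0)$. The minimum of (2.1) is $\tau^2+\omega^2V(Z)$, where
$$V(z)=\min_{(\gamma,c,v)\in K}\big[\{(1-\gamma)z-c\}^2+\gamma^2+|v|^2\big].$$
Let $d(z)=(1-\gamma)z-c$, evaluated at the unique minimizer. Then
$$\hat\mu-\mu=U+\omega\{Z-d(Z)\}. \tag{A.3}$$

Call $d$ a *profile* if it arises in this way from a compact convex set containing $(1,0,0)$. If $d$ is a profile, so are $-d(-z)$ and $d(z+m)$: replace $c$ by $-c$ or by $c-(1-\gamma)m$.

Call a measurable $f\ge0$ *feasible* if there is a nondecreasing 1-Lipschitz function $x\ge0$ such that $f\le g(x)\sqrt{x'}$ almost everywhere.

**Lemma 1.** *Every profile satisfies $|d|\le1/2$, and its positive part $d_+$ is feasible.*

*Proof.* The minimizer is continuous in $z$. By the envelope theorem, $V$ is continuously differentiable with $V'=2(1-\gamma)d$.

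The point $(d,\gamma,v)$ has minimum norm in a convex set containing $(0,1,0)$. Its inner product with $(0,1,0)-(d,\gamma,v)$ is therefore nonnegative, which gives
$$d^2+\gamma^2\le V\le\gamma . \tag{A.4}$$
Thus $0\le\gamma\le1$ and $d^2\le\gamma(1-\gamma)\le1/4$. Where $d>0$, we have $0<V\le\gamma<1$ and $V'>0$.

If $d(z)=0$, the minimizer satisfies the first-order conditions for minimizing $\gamma^2+|v|^2$ over $K$. Such a $z$ is a global minimizer of $V$. Since $V$ increases while $d>0$, the profile cannot return to zero after being positive. So $\{d>0\}$ is an interval $(z_0,\infty)$, with $z_0\ge-\infty$, or is empty. In the latter case take $x=0$.

On $(z_0,\infty)$ put $x=\sqrt{V/(1-V)}$ and $\rho=d/g(x)$. Then $g(x)=\sqrt{V(1-V)}$ and
$$x'=\rho\,\frac{1-\gamma}{1-V}.$$
By (A.4), both factors are at most 1, so $x'\le1$. By the Cauchy–Schwarz inequality,
$$\gamma+\rho(1-V)=\gamma+d\sqrt{\frac{1-V}{V}}\le\sqrt{\frac{\gamma^2+d^2}{V}}\le1 .$$
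Hence $x'\ge\rho^2$, that is, $d\le g(x)\sqrt{x'}$. Extend $x$ continuously by a constant to the left of $z_0$. ∎

### A.3. The Control Problem

**Lemma 2.** *Every feasible $f$ satisfies $J(f)\le0.267$.*

The proof bounds $J$ by a line integral and compares it with the path $x(z)=z$. This is in the spirit of the Green's theorem method of Miele (1962).

*Proof.* **Step 1: decomposition by delay.** For $z\ge0$ and $a\le z$, put $y=z-a$ and
$$R(z,a)=\{z^2-(z-g(y))_+^2\}\varphi(z),\qquad P(z,a)=(z-g(y))_+\,g(y)\,\varphi(z).$$
The delay $\alpha(z)=z-x(z)$ is nondecreasing and Lipschitz, with $\alpha(z)\le z$.

Since $1-\sqrt{x'}\ge(1-x')/2$, we have $g(x)-f\ge g(x)\alpha'/2$. When $z>g(x)$, this gives
$$(z-f)^2\ge(z-g(x))^2+(z-g(x))\,g(x)\,\alpha'.$$
When $z\le g(x)$, we use $(z-f)^2\ge0$. Therefore
$$J(f)\le\int_0^\infty R(z,\alpha(z))\,dz-\int_0^\infty P(z,\alpha(z))\,\alpha'(z)\,dz .$$

Define
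$$h=-\partial_aR=2(z-g(y))_+g'(y)\varphi(z),\qquad\kappa=h-\partial_zP,\qquad t(a)=\inf\{z>0:\alpha(z)>a\},$$
with $\inf\emptyset=\infty$. Since $P$ vanishes at $z=0$ and $z=\infty$, the second integral above equals $\int_{\mathbb R}P(t(a),a)\,da$.

In the first integral write $R(z,\alpha)=R(z,0)-\int_0^\alpha h\,da$. Fubini's theorem applies because $\int_0^\infty|g'|=1$. As $\int_0^\infty R(z,0)\,dz=J(g)$, we obtain
$$J(f)-J(g)\le\int_{-\infty}^0\int_0^{t(a)}\kappa\,dz\,da-\int_0^\infty\int_{t(a)}^\infty\kappa\,dz\,da. \tag{A.5}$$

Where $z<g(y)$, we have $\kappa=0$. Where $z>g(y)$, differentiation gives
$$\frac{\kappa}{\varphi(z)}=z\,g(y)\Big\{z-\frac1z+\frac1y-3g(y)\Big\}=\frac{N_a(y)}{(1+y^2)^2},\qquad N_a(y)=a(1+ay)+y^3(z^2-2). \tag{A.6}$$

**Step 2: negative delays do not help.** Let $a<0$, so that $z<y$. For $y\le1$, the braces in (A.6) are less than $y-3g(y)<0$. For $y\ge1$, their derivative in $z$ is $1+z^{-2}-y^{-2}-3g'(y)>0$. Thus $\kappa$ is first nonpositive and then nonnegative, and for every $t$,
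$$\int_0^t\kappa\,dz\le\Big(\int_0^\infty\kappa\,dz\Big)_+=\Big(\int_0^\infty h\,dz\Big)_+ .$$
Now
$$\int_0^\infty h\,dz=2\int_0^\infty r(y)\{y-g(y)\}g'(y)\varphi(y)\,dy,\qquad r(y)=\Big(1+\frac a{y-g(y)}\Big)_+e^{-ay-a^2/2}.$$
The function $r$ is nondecreasing, and $g'$ changes sign from positive to negative at 1. By (A.2), the integral is at most $-r(1)\eta\le0$. So the first term on the right of (A.5) is nonpositive.

For $a>0$ we have $t(a)\ge a$. It remains to bound $\int_0^\infty S(a)\,da$, where
$$S(a)=\sup_{a\le t\le\infty}\Big(-\int_t^\infty\kappa\,dz\Big).$$
The polynomial $N_a(y)=y^5+2ay^4+(a^2-2)y^3+a^2y+a$ is positive at 0. By Descartes' rule it has at most two positive roots. If it is never negative on $(0,\infty)$, then $S(a)=0$. Otherwise let $y_1$ be its first positive root and put $z_1=y_1+a$. Then $z_1<\sqrt2$ and
$$S(a)=\Big(-\int_{z_1}^\infty\kappa\,dz\Big)_+ .$$

**Step 3: delays $a\ge1/4$ do not help.** For $a\le z\le0.8$,
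$$y^3(2-z^2)\le(z-\tfrac14)^3(2-z^2)\le0.55^3\times1.36<\tfrac14 .$$
Hence $z_1>0.8$.

By (A.6), $\kappa\ge\chi(y)(z^2-2)\varphi(z)$, where $\chi(y)=y^3/(1+y^2)^2$. This function increases up to $\sqrt3$ and then decreases. Moreover,
$$\chi_0:=\chi(\sqrt2-a)\le\chi(1.17)<0.286<\chi(2.65).$$
So $\chi(y)\le\chi_0$ for $z\le\sqrt2$, and $\chi(y)\ge\chi_0$ for $\sqrt2\le z\le2.9$. With $H(z)=z\varphi(z)-\bar\Phi(z)$,
$$\int_{z_1}^\infty\kappa\,dz\ge\chi_0\int_{0.8}^{2.9}(z^2-2)\varphi(z)\,dz=\chi_0\{H(0.8)-H(2.9)\}.$$
Since $H(0.8)>0.019$ and $H(2.9)<0.016$, we conclude that $S(a)=0$.

**Step 4: delays $0<a<1/4$ help very little.** Put
$$A(a)=\int_a^\infty\kappa\,dz=2\int_0^\infty\{y+a-g(y)\}g'(y)\varphi(y+a)\,dy .$$
We have $\varphi(y+a)=e^{-a-a^2/2}e^{a(1-y)}\varphi(y)$ and $g'(y)e^{a(1-y)}\ge g'(y)$. By (A.1) and (A.2),
$$A(a)\ge e^{-a-a^2/2}\{(1-\nu)a-\eta\}.$$

Next, $N_a(a^{1/3})/a=a^{4/3}+(a+a^{1/3})^2-1<0$, so $y_1<a^{1/3}$. On $[0,y_1]$, the ratio $(2-z^2)/(1+ay)$ decreases to $a/y_1^3$. On that interval, therefore,
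$$0\le N_a(y)\le a(1+ay)(1-y^3/y_1^3).$$
Using $(1+ay)e^{-ay}\le1$, we get
$$\int_a^{z_1}\kappa\,dz\le\tfrac34\varphi(0)\,e^{-a^2/2}\,a\,y_1\le0.3\,e^{-a^2/2}a^{4/3}.$$
Subtracting $A(a)$ shows that $S(a)\le\Psi(a)_+$, where
$$\Psi(a)=0.0152-0.344\,a+0.3\,e^aa^{4/3}.$$

The function $\Psi$ is convex, and
$$\Psi(0.025)<0.0089,\qquad\Psi(0.05)<0.0039,\qquad\Psi(0.075)<0,\qquad\Psi(0.25)<0 .$$
So $\Psi_+$ vanishes on $[0.075,0.25]$. The trapezoidal rule overestimates the integral of the convex function $\Psi_+$, whence
$$\int_0^\infty S(a)\,da\le0.025\,(0.0076+0.0089+0.0039)=0.00051 .$$
By (A.1) and (A.5), $J(f)\le0.266481+0.00051<0.267$. ∎

### A.4. Proof of Theorem 1

**Part (a).** By Lemmas 1 and 2, every profile satisfies
$$\int_0^\infty(z-d)^2\varphi\ \ge\ \int_0^\infty(z-d_+)^2\varphi=\tfrac12-J(d_+)\ \ge\ 0.233 . \tag{A.7}$$
By reflection, the same bounds hold on the negative half-line with $\min(d,0)$ in place of $d_+$. Add the two halves, average over $(c_k)$ and use (A.3).

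**Part (b).** The variance does not depend on the target, so we may redefine $\mu$ as $\mathbb ET_0$. By (A.3) and conditioning, it suffices to prove $\operatorname{var}\{Z-d(Z)\}\ge0.463$ for each profile.

Let $m=-\mathbb Ed(Z)$. By Lemma 1 and reflection we may assume $0\le m\le1/2$. The variance equals
$$e^{-m^2/2}\int L(z)e^{-mz}\varphi(z)\,dz,\qquad L(z)=\{z-d(z+m)\}^2 .$$
Write $L=\ell+B$, where $\ell(z)=(|z|-\frac12)_+^2$. Since $|d|\le1/2$, we have $B\ge0$ everywhere and $B(z)\le2z$ for $z\ge1/2$. Direct integration gives
$$\mathbb E\ell(Z)=\tfrac52\bar\Phi(\tfrac12)-\varphi(\tfrac12)=0.41927\ldots,\qquad\mathbb EZ^2\ell(Z)=\mathbb E\ell(Z)+4\bar\Phi(\tfrac12)>1.652 .$$
As $\ell$ is even, $\int\ell e^{-mz}\varphi\ge\mathbb E\ell(Z)+0.826m^2$.

Apply (A.7) and its reflection to the profile $d(z+m)$. They show that the integral of $B\varphi$ over each half-line is at least $\delta=0.233-\frac12\mathbb E\ell(Z)=0.02336\ldots$.

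For $z<0$ use $e^{-mz}\ge1$. For $z>0$ use $e^{-mz}\ge e^{-2.5m}-m(z-2.5)_+$, together with $\int_t^\infty z(z-t)\varphi(z)\,dz=\bar\Phi(t)$. This gives
$$\int Be^{-mz}\varphi\ge2\delta-m\{2.5\,\delta+2\bar\Phi(2.5)\}\ge2\delta-0.071m .$$
Consequently, for $0\le m\le1/2$,
$$\int Le^{-mz}\varphi\ \ge\ 0.466-0.071m+0.826m^2\ \ge\ 0.463\,(1+0.54m^2)\ \ge\ 0.463\,e^{m^2/2}.$$

**Part (c).** With $A$ as in Step 4, we have $\frac{d}{da}J(g_a)=-A(a)$ and $A(0)=-\eta$. Writing $z=y+a$,
$$|A'(a)|\le2\int_0^\infty|g'(y)|\,\big|1-z\{z-g(y)\}\big|\,\varphi(z)\,dy\le0.8,$$
because $\max(1,z^2)\varphi(z)\le0.4$. Hence
$$J(g_{0.02})\ge J(g)+0.02\,\eta-0.00016>0.2666 .$$
For small $\epsilon$, the four-model example of Section 4.1 therefore has risk, and hence variance, below $0.4668$. ∎

### A.5. Proof of Theorem 2

Put $t_{nk}=\sqrt n(\hat\mu_{nk}-\mu)$. By Skorokhod's representation we may assume that, almost surely, $\widehat\Sigma_n\to\Sigma$ and $t_{nk}\to t_k$. Here $(t_k)_{k\in\mathcal F}$ follows the normal model of Section 2.1 with target 0, and $t_k=b_k=\pm\infty$ for $k\notin\mathcal F$.

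Let $w_n$ be the selected weights and put $D_n=t_{n0}-w_n^\top t_n$. Let $D$ be the corresponding correction in the limiting problem with list $\mathcal F$. Comparison with the full model gives $D_n^2\le(\widehat\Sigma_n)_{00}$, so $D_n$ and $w_n^\top t_n$ are bounded. With $e_k$ the $k$th coordinate vector, the first-order conditions are
$$-D_n(t_{nk}-w_n^\top t_n)+w_n^\top\widehat\Sigma_n(e_k-w_n)\ge0, \tag{A.8}$$
with equality when $w_{nk}>0$. So $\limsup D_n\le0$ if some $t_k=+\infty$, and $\liminf D_n\ge0$ if some $t_k=-\infty$.

If $s=2$, it follows that $D_n\to0$ and $W=t_0$. If $s=0$, then $D_n\to D$ by continuity, and Theorem 1(a) applies.

Suppose $s=1$. By symmetry, let the infinite limits be $+\infty$. Since $w_n^\top t_n$ is bounded, $w_{nk}\to0$ for $k\notin\mathcal F$. Take a subsequence along which $w_n\to\bar w$ and $D_n\to\bar D\le0$.

- If $\bar D<0$, then (A.8) is eventually strict for every $k\notin\mathcal F$. Those weights are then zero, and continuity gives $\bar D=D$.
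- If $\bar D=0$, then (A.8) shows that $\bar w$ minimizes the variance over the simplex on $\mathcal F$. Also $\sum_{k\in\mathcal F}\bar w_kt_k\le t_0$. If $D$ were negative, some point between $\bar w$ and the optimal weights for $\mathcal F$ would have zero estimated bias and no larger variance. This contradicts optimality, so $D\ge0$.

Thus $D_n\to\min(D,0)$. In the notation of (A.3),
$$W=U+\omega\,[Z-\min\{d(Z),0\}].$$
The half-line $Z>0$ contributes at least $1/2$ to the coefficient of $\omega^2$ in $\mathbb EW^2$. The half-line $Z<0$ contributes at least $0.233$, by the reflection of (A.7). This gives $C_1=0.733$.

The four-model example, with its estimates scaled by $n^{-1/2}$, shows that $C_0$ cannot be increased by $0.001$. The three-model example does the same for $C_1$. The bound for $s=2$ is an equality. ∎

### A.6. Proofs of the Corollaries

**Corollary 1.** By the score expansions, each candidate containing the true model has asymptotic covariance $\sigma_{\rm or}^2$ with the true-model estimator (cf. Hausman, 1978). The same holds for every affine combination of these candidates. The Cauchy–Schwarz inequality gives $\tau^2\ge\sigma_{\rm or}^2$. Now apply Theorem 2, noting that $1-C_s=0.267(2-s)$. ∎

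**Corollary 2.** Each candidate has covariance $\sigma_{\rm nar}^2$ with the estimator from the protected columns. As above, $\tau^2\ge\sigma_{\rm nar}^2$.

The ratio $\lambda=\hat\sigma_\varepsilon^2/\sigma_\varepsilon^2$ is independent of $T$. Given $\lambda$, the correction in (A.3) becomes $\sqrt\lambda\,d(Z/\sqrt\lambda)$, where $d$ is the profile obtained by replacing $c_k$ with $c_k/\sqrt\lambda$. Take $x$ from Lemma 1 and put
$$f(z)=\sqrt\lambda\,d_+(z/\sqrt\lambda),\qquad\tilde x(z)=\sqrt\lambda\,x(z/\sqrt\lambda),\qquad\Lambda=\max(1,\lambda).$$
Then
$$f\le\frac{\lambda\tilde x}{\lambda+\tilde x^2}\sqrt{\tilde x'}\le\Lambda\,g(\tilde x)\sqrt{\tilde x'} .$$
So $f/\Lambda$ is feasible, and $J(f)\le\Lambda J(f/\Lambda)\le0.267\Lambda$. As in Theorem 1(a), the risk is at least $\sigma^2-0.534\,\omega^2\,\mathbb E\Lambda$. Finally, $\lambda$ is stochastically smaller than $\chi_n^2/n$, so
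$$\mathbb E\Lambda\le1+\tfrac12\mathbb E|\chi_n^2/n-1|\le1+(2n)^{-1/2}.\qquad∎$$

**Corollary 3.** The limiting bias of a candidate is $-\sum\beta_jx_j^*$, summed over its omitted covariates. This is almost surely nonzero for every wrong candidate, so Corollary 1 applies with $s\ge1$.

The value of $s$ depends only on the active optional coordinates of $x^*$. The gap $\sigma^2-\sigma_{\rm or}^2$ depends only on the null ones. By independence, $G\le0.267\,\mathbb P(s=1)$.

In (a), $s=1$ exactly when the $m$ nonzero terms $\beta_jx_j^*$ share a sign. This has probability $2^{1-m}$.

In (b), $s=1$ exactly when the first $m$ partial sums of a random walk with symmetric continuous steps share a sign. By Sparre Andersen's theorem (Feller, 1971, Section XII.7), they are all positive with probability $\binom{2m}{m}4^{-m}$.

In the stated equality cases, $\mathcal F$ consists of the true and full models. As in Section 4.1, the gain on $\{s=1\}$ is then exactly $J(g)(\sigma^2-\sigma_{\rm or}^2)$. ∎
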